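# A Short Convergence Proof for the Randomized Riemannian Submanifold Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Poirion and Takeda (2025) minimize a function on the Stiefel manifold by rotating the iterate inside a random $r$-dimensional subspace. Their main theorem gives a sublinear rate for nonconvex functions and a local linear rate under the Polyak–Łojasiewicz condition. We give an elementary proof with the same stepsize and constants. One observation about exchangeable rows replaces both their count of permutations and their computation of fourth moments of the Haar measure. The resulting one-step inequality also yields their high-probability theorem in a stronger form, without the binomial factor and without concentration of measure on manifolds. The proof covers the exponential, QR, polar and Cayley retractions. The local statement needs a suitable neighborhood of the minimizer, which we construct; an example shows that an arbitrary one does not suffice.

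## 1 Introduction

We study a randomized algorithm for the problem

$$
\min_{X\in \mathrm{St}(n,p)} F(X),\qquad \mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}:X^\top X=I_p\}.
$$

Riemannian gradient descent solves it by retracting an $n\times p$ matrix at every step. The Riemannian random submanifold descent method (RSDM) of Han, Poirion and Takeda (2025), cited below as HPT, retracts only an $r\times r$ matrix. Their main result, Theorem 5.7, shows that the price in iterations is a factor $1/\rho$, where

$$
\rho=\frac{r(r-1)}{n(n-1)}.
$$

HPT obtain $\rho$ by a separate calculation for each of two sampling strategies. Their local result also draws on their high-probability theorem, which uses concentration on the Stiefel manifold (Götze and Sambale, 2023), and on a quadratic growth theorem (Rebjock and Boumal, 2024). None of these ingredients is needed. Our contributions are the following.

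- We obtain $\rho$ for both strategies at once. A randomly conjugated skew-symmetric matrix has $n(n-1)$ identically distributed off-diagonal entries, and RSDM keeps $r(r-1)$ of them.
- We deduce the global and local rates, in expectation and in high probability, from one inequality that holds on every sample path. A connectedness argument keeps the iterates near a minimizer.
- We justify the stepsize for all four standard retractions. The Hessian bound used by HPT justifies it for the exponential.

### 1.1 Related Works

The algorithm, the rates in expectation, and the statements of Lemma 4.3 and Proposition 4.5 below are due to HPT. We know of no other proof of their theorem. Jiang, Shi and Tan (2026) and Goyens et al. (2026) analyze different randomized methods for the same constraint.

Summing an expected decrease is the standard analysis of random coordinate and subspace descent (Nesterov, 2012; Kozak et al., 2021), also on manifolds (Shalit and Chechik, 2014; Gutman and Ho-Nguyen, 2023). The linear rate follows Polyak (1963). Our symmetry argument adapts the familiar proof that a coordinate of a uniform unit vector has mean square $1/n$. Sepehri (2026, Lemma 3.3) averages a skew-symmetric matrix over permutations in a similar way, in a study of mixing times.

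HPT and Cartis et al. (2022) apply a Chernoff bound to the number of good iterations. We apply the same method directly to the fraction of the gradient retained. The trapping argument is a version of the classical capture theorem (Bertsekas, 1999). Second-order bounds on retractions are used to prove descent by Boumal et al. (2019) and Jiang et al. (2017). We follow that idea with constants sharp enough to keep the stepsize of HPT.

## 2 Preliminaries

With the Euclidean metric, the Riemannian gradient on $\mathrm{St}(n,p)$ is

$$
\operatorname{grad}F(X)=\nabla F(X)-X\operatorname{sym}(X^\top\nabla F(X)).
$$

In particular, $X^\top\operatorname{grad}F(X)$ is skew-symmetric. The tangent vectors of the orthogonal group $\mathcal O(r)$ at $I$ are the skew-symmetric matrices $W$. Throughout, $\operatorname{Retr}(W)$ is one of

$$
e^W,\qquad \operatorname{qf}(I+W),\qquad (I+W)(I+W^\top W)^{-1/2},\qquad (I-W/2)^{-1}(I+W/2).
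$$

These are the exponential, QR, polar and Cayley retractions listed by HPT. Here $\operatorname{qf}$ is the orthogonal factor of the QR decomposition with positive triangular diagonal. The Cayley map is scaled so that its differential at $0$ is the identity.

**Notations.** We write $\operatorname{sym}(M)=(M+M^\top)/2$ and $\operatorname{skew}(M)=(M-M^\top)/2$. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_2$ is the spectral norm.

## 3 The Method and Its Sampling Strategies

Fix $2\le r\le n$. For $P\in\mathcal O(n)$, let $R\in\mathbb R^{r\times n}$ consist of its first $r$ rows. For $Y\in\mathcal O(r)$ and $X\in\mathrm{St}(n,p)$, put

$$
U(Y)=P^\top\begin{bmatrix}Y&0\\0&I_{n-r}\end{bmatrix}P=I_n+R^\top(Y-I_r)R,
$$

$$
A=\operatorname{skew}(\nabla F(X)X^\top),\qquad B=RAR^\top .
$$

For every skew-symmetric $V\in\mathbb R^{r\times r}$,

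$$
\langle\nabla F(X),R^\top VRX\rangle=\langle B,V\rangle, \tag{1}
$$

so $B$ is the Riemannian gradient of $Y\mapsto F(U(Y)X)$ at $I_r$. A step of size $\eta$ moves $X$ to

$$
X(\eta)=U(\operatorname{Retr}(-\eta B))\,X .
$$

**Algorithm (RSDM).** Fix $X_0\in\mathrm{St}(n,p)$. For $k=0,1,\dots$, draw $P_k$ independently of the past, and obtain $X_{k+1}$ by taking this step with $X=X_k$ and $P=P_k$.

Under *orthogonal sampling*, $P_k$ is Haar distributed on $\mathcal O(n)$. Under *permutation sampling*, it is a uniform permutation matrix. We use only one property of these laws: **permuting the rows of $P_k$ does not change its distribution.**

## 4 Theoretical Guarantees

The proofs are in Appendix A. The choice of retraction enters only through Lemma 4.2, whose QR, polar and Cayley cases are in Appendix B. We work under the assumption of HPT.

**Assumption 4.1.** $F$ is $C^2$ near $\mathrm{St}(n,p)$. For all $X\in\mathrm{St}(n,p)$ and $\xi\in\mathbb R^{n\times p}$, we have $\|\nabla F(X)\|\le C_0$ and $\|\nabla^2F(X)[\xi]\|\le C_1\|\xi\|$. We set $L=C_0+C_1>0$.

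**Lemma 4.2.** *Under Assumption 4.1, for all $X$, $P$ and $0\le\eta\le1/L$, we have $F(X(\eta))\le F(X)-\frac\eta2\|B\|^2$.*

**Lemma 4.3.** *For all $X$, we have $\|A\|^2\ge\frac12\|\operatorname{grad}F(X)\|^2$.*

**Definition 4.4.** $F$ satisfies the *Polyak–Łojasiewicz (PL) condition* on $\mathcal U\subseteq\mathrm{St}(n,p)$ with constant $\mu>0$ if $\|\operatorname{grad}F(X)\|^2\ge2\mu\,(F(X)-\inf_{\mathcal U}F)$ for all $X\in\mathcal U$.

### 4.1 Main Results

The sampling strategy enters through a single identity.

**Proposition 4.5.** *Let $P$ be a random orthogonal matrix whose law is invariant under row permutations. Then $\mathbb E\|RAR^\top\|^2=\rho\|A\|^2$ for every skew-symmetric $A$.*

From now on, $\eta=1/L$ and $\Delta_0=F(X_0)-\min_{\mathrm{St}(n,p)}F$. Write $g_k=\operatorname{grad}F(X_k)$, and let $A_k,B_k$ be the matrices $A,B$ of iteration $k$. Define

$$
Z_k=\|B_k\|^2/\|A_k\|^2\in[0,1],
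$$

with $Z_k=\rho$ if $A_k=0$. Let $\mathcal F_k$ be generated by $P_0,\dots,P_{k-1}$. The two lemmas and the proposition give

$$
F(X_{k+1})\le F(X_k)-\frac{Z_k}{4L}\|g_k\|^2,\qquad \mathbb E[Z_k\mid\mathcal F_k]=\rho. \tag{2}
$$

All the rates follow from (2).

#### 4.1.1 Convergence in Expectation

**Theorem 4.6.** *Under Assumption 4.1, RSDM with $\eta=1/L$ and either sampling strategy has the following properties.*

*(i) For all $k\ge1$,*

$$
\min_{0\le i<k}\mathbb E\|\operatorname{grad}F(X_i)\|^2\le\frac{4L\Delta_0}{k}\,\frac{n(n-1)}{r(r-1)} .
$$

*Moreover, $\operatorname{grad}F(X_k)\to0$ almost surely.*

*(ii) Let $F$ satisfy the PL condition on a set $\mathcal U$ containing a local minimizer $X^*$. Let $k_0$ be a fixed index or a finite stopping time, and suppose that almost surely the iterates lie in $\mathcal U$ from $k_0$ on. Then for all $k\ge1$,*

$$
\mathbb E[F(X_{k_0+k})-F(X^*)]\le\exp\Big(-\frac{\mu}{2L}\frac{r(r-1)}{n(n-1)}k\Big)\,\mathbb E[F(X_{k_0})-F(X^*)].
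$$

*(iii) The iterates never leave a connected component of a sublevel set of $F$. Every neighborhood $\mathcal U$ of an isolated local minimizer $X^*$ contains an open neighborhood $\mathcal U_0$ of $X^*$ of this form. Thus $X_{k_0}\in\mathcal U_0$ implies $X_{k_0+k}\in\mathcal U_0\subseteq\mathcal U$ for all $k\geq1$.*

**Remark 4.7 (The neighborhood).** Part (i) contains the global assertion of HPT's Theorem 5.7. Parts (ii) and (iii) give both local assertions, trapping and the linear rate, on $\mathcal U_0$ with the same $\mu$. HPT do not specify the shape of their neighborhood. Some restriction is necessary, since Appendix C shows that both assertions can fail on an arbitrary PL neighborhood, even when $X_k\to X^*$.

#### 4.1.2 Convergence in High Probability

**Theorem 4.8.** *In the setting of Theorem 4.6, for each $k\ge1$, with probability at least $1-e^{-\rho k/8}$,*

$$
\min_{0\le i<k}\|\operatorname{grad}F(X_i)\|^2\le\frac{8L\Delta_0}{\rho k}.
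$$

*Under the hypotheses of part (ii), with probability at least $1-e^{-\rho k/8}$,*

$$
F(X_{k_0+k})-F(X^*)\le e^{-\mu\rho k/(4L)}\,\big(F(X_{k_0})-F(X^*)\big).
$$

**Remark 4.9 (No binomial factor).** The table compares these bounds with HPT's Theorem 5.9, writing $q_{\rm o}=1-e^{-\rho^2/2048}$ and $q_{\rm p}=\binom nr^{-1}$.

| | Failure probability | Global bound | Local factor |
|---|---|---|---|
| HPT, orthogonal | $e^{-q_{\rm o}k/8}$ | $16L\Delta_0/(q_{\rm o}\rho k)$ | $e^{-q_{\rm o}\mu\rho k/(8L)}$ |
| HPT, permutation | $e^{-q_{\rm p}k/8}$ | $16L\Delta_0/(q_{\rm p}\rho k)$ | $e^{-q_{\rm p}\mu\rho k/(4L)}$ |
| Theorem 4.8, both | $e^{-\rho k/8}$ | $8L\Delta_0/(\rho k)$ | $e^{-\mu\rho k/(4L)}$ |

We have $q_{\rm o}\le\rho^2/2048\le\rho$ and $q_{\rm p}\le\binom{n-2}{r-2}/\binom nr=\rho\le1$. Hence the last row implies the other two.

## 5 Conclusion

The convergence of RSDM rests on two facts. Each step decreases $F$ in proportion to the retained fraction of the squared gradient, and that fraction has mean $\rho$ by symmetry. The same rates therefore hold for every sampling law on $\mathcal O(n)$ with exchangeable rows.

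**Limitation.** We do not treat the stochastic-gradient and double-loop variants of HPT. We also do not allow arbitrary retractions, for which the stepsize $1/L$ can fail. For example, if $r=n$ and $A_0\neq0$, the retraction $W\mapsto\exp((1-c\|W\|^2)W)$ with $c=L^2/\|A_0\|^2$ never moves $X_0$.

## A Proofs

### A.1 Proof of Lemma 4.2 for the exponential retraction

For skew-symmetric $V$, consider the curve

$$
\gamma(t)=U(e^{tV})X=e^{tR^\top VR}X\in\mathrm{St}(n,p). \tag{3}
$$

It satisfies $\|\gamma'\|\le\|V\|$ and $\|\gamma''\|\le\|V\|^2$, so

$$
(F\circ\gamma)''=\langle\nabla^2F(\gamma)[\gamma'],\gamma'\rangle+\langle\nabla F(\gamma),\gamma''\rangle\le L\|V\|^2 .
$$

By (1) and Taylor's theorem, $F(\gamma(1))\le F(X)+\langle B,V\rangle+\frac L2\|V\|^2$. Take $V=-\eta B$. ∎

### A.2 Proof of Lemma 4.3

Let $g=\operatorname{grad}F(X)$. The matrix $(\nabla F(X)-g)X^\top$ is symmetric, so $A=\operatorname{skew}(gX^\top)$. Since $X^\top g$ is skew-symmetric,

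$$
2\|A\|^2=\|g\|^2-\operatorname{tr}\big((X^\top g)^2\big)=\|g\|^2+\|X^\top g\|^2\ge\|g\|^2. \qquad∎
$$

### A.3 Proof of Proposition 4.5

The matrix $PAP^\top$ has norm $\|A\|$ and zero diagonal. Permuting the rows of $P$ can move any off-diagonal entry to any off-diagonal position. These $n(n-1)$ entries therefore have the same mean square, which must be $\|A\|^2/(n(n-1))$. The leading block $RAR^\top$ contains $r(r-1)$ of them. ∎

### A.4 Proof of Theorem 4.6

(i) Summing (2) gives

$$
\sum_{i\ge0}Z_i\|g_i\|^2\le4L\Delta_0 . \tag{4}
$$

Since $g_i$ is $\mathcal F_i$-measurable, taking expectations yields $\rho\sum_{i\ge0}\mathbb E\|g_i\|^2\le4L\Delta_0$. This bounds the least of the first $k$ terms. It also shows that $\sum_i\|g_i\|^2<\infty$ almost surely.

(ii) Given $\mathcal F_{k_0}$, the algorithm starts afresh from $X_{k_0}$, so we may take $k_0=0$. The PL condition at the critical point $X^*$ gives $F(X^*)=\inf_{\mathcal U}F$. Put $\delta_i=F(X_i)-F(X^*)$. By (2) and the PL condition,

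$$
0\le\delta_{i+1}\le\Big(1-\frac{\mu Z_i}{2L}\Big)\delta_i . \tag{5}
$$

Hence $\mathbb E\delta_{i+1}\le(1-\frac{\mu\rho}{2L})\mathbb E\delta_i\le e^{-\mu\rho/(2L)}\mathbb E\delta_i$, and we iterate.

(iii) By Lemma 4.2, the path $X(\eta)$, $0\le\eta\le1/L$, joins an iterate $X$ to its successor inside $\{F\le F(X)\}$. So no step leaves a component of a set $\{F<c\}$ or $\{F\le c\}$.

An isolated local minimizer is strict. By compactness, there are a small closed ball around $X^*$ in $\mathrm{St}(n,p)$, contained in $\mathcal U$, and a number $c>F(X^*)$ such that $F\ge c$ on its boundary. Let $\mathcal U_0$ be the component of $\{F<c\}$ containing $X^*$. It is open and connected and misses the boundary, so it lies in the ball. ∎

### A.5 Proof of Theorem 4.8

Again take $k_0=0$, and let $S_k=Z_0+\dots+Z_{k-1}$. Convexity and $e^{-1}<3/8$ give $e^{-z}\le1-5z/8$ on $[0,1]$. Thus $\mathbb E[e^{-Z_i}\mid\mathcal F_i]\le e^{-5\rho/8}$. By Markov's inequality and successive conditioning,

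$$
\mathbb P(S_k\le\rho k/2)\le e^{\rho k/2}\,\mathbb E e^{-S_k}\le e^{-\rho k/8}.
$$

Inequality (4) gives $S_k\min_{i<k}\|g_i\|^2\le4L\Delta_0$. In the local setting, (5) gives $\delta_k\le e^{-\mu S_k/(2L)}\delta_0$. Both claims follow on the event $S_k>\rho k/2$. ∎

## B The QR, polar and Cayley retractions

**Lemma B.1.** *Each of these retractions satisfies $\|\operatorname{Retr}(W)-I-W\|\le\frac12\|W\|^2$ for all skew-symmetric $W$.*

*Proof.* For the polar and Cayley maps, diagonalize $W$ unitarily. At an eigenvalue $\mathrm i\theta$, the errors have moduli $\sqrt{1+\theta^2}-1$ and $\theta^2/(2|1-\mathrm i\theta/2|)$. Both are at most $\theta^2/2$, so the error has norm at most $\frac12\|W^2\|\le\frac12\|W\|^2$.

For QR we differentiate a Cholesky factorization, a standard device in perturbation theory (see, e.g., Sun, 1991). Let $H=W^\top W$ and $h=\|H\|_2$. The nonzero singular values of $W$ occur in pairs, so $h\le\|W\|^2/2$. For $0\le t\le1$, write $I+tH=T_t^\top T_t$ with $T_t$ upper triangular with positive diagonal. Then $I+W=\operatorname{qf}(I+W)\,T_1$, so the error has norm $\|T_1-T_0\|$.

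The matrix $K=\dot T_tT_t^{-1}$ is upper triangular and satisfies $K+K^\top=M$, where $M=T_t^{-\top}HT_t^{-1}$. This symmetric matrix is similar to $(I+tH)^{-1}H$. Since $\operatorname{tr}(K^2)\ge0$,

$$
2\|K\|^2\le\|M\|^2\le\|M\|_2\operatorname{tr}M\le\frac{h}{1+th}\|W\|^2 .
$$

As $\|T_t\|_2^2=1+th$, we obtain $\|\dot T_t\|^2\le h\|W\|^2/2\le\|W\|^4/4$. Take square roots and integrate over $t$. ∎

*Proof of Lemma 4.2 for these retractions.* Let $\eta>0$. After enlarging $C_1$, we may assume $\eta=1/L$. After dividing $F$ by $L$, we may assume $\eta=C_0+C_1=1$. Put

$$
W=-B,\qquad w=\|W\|,\qquad D=R\,\nabla F(X)X^\top R^\top,\qquad Y=\operatorname{Retr}(W)=I+W+N .
$$

Since $B=\operatorname{skew}(D)$, we have $\langle D,W\rangle=-w^2$ and $w\le\|D\|\le C_0\le1$. Lemma B.1 gives $\|N\|\le w^2/2$, so $\|Y-I\|\le3w/2\le3/2$.

In particular, $-1$ is not an eigenvalue of $Y$. Thus $Y=e^V$ for a real skew-symmetric $V$ with eigenvalues $\mathrm i\theta_j$, where $|\theta_j|<\pi$. Consider the inequality

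$$
|e^{\mathrm i\theta}-1|^2=2-2\cos\theta\ge\theta^2-\theta^4/12 .
$$

Its left side increases strictly on $[0,\pi]$, and its right side equals $9/4$ at $\theta=\sqrt3$. Hence $\theta_j^2\le3$ for all $j$. Summing the inequality over $j$ gives first $\|V\|^2\le\frac43\|Y-I\|^2\le3w^2$, and then

$$
\|V\|^2\le\|Y-I\|^2+\tfrac1{12}\|V\|^4\le\|W+N\|^2+\tfrac34w^4 .
$$

Next, $2-C_1\ge2C_0$ implies

$$
\|D+C_1W\|^2\le C_0^2-C_1(2-C_1)w^2\le(C_0-C_1w^2)^2,
$$

where $C_0-C_1w^2\ge0$ because $w\le C_0\le 1$.

Along the curve (3), we have $\|\nabla F(\gamma(t))-\nabla F(X)\|\le C_1t\|V\|$. Integrating $(F\circ\gamma)'$ and using the last two displays,

$$
\begin{aligned}
F(U(Y)X)-F(X)&\le\langle D,W+N\rangle+\tfrac{C_1}2\|V\|^2\\
&\le-w^2+\tfrac{C_1}2w^2+\langle D+C_1W,N\rangle+\tfrac{C_1}2\|N\|^2+\tfrac{3C_1}8w^4\\
&\le-w^2+\tfrac{C_1}2w^2+\tfrac12(C_0-C_1w^2)w^2+\tfrac{C_1}2w^4=-\tfrac12w^2. \qquad∎
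\end{aligned}
$$

## C On the choice of neighborhood

Take $n=r=2$, $p=1$ and the exponential retraction. Let $F(x)=-x_1^3-\varepsilon x_1$ with $0<\varepsilon\le1$, so that Assumption 4.1 holds with $C_0=4$ and $C_1=6$. For $X_k=(\cos\theta_k,\sin\theta_k)^\top$, the iteration does not depend on $P_k$ and reads

$$
\theta_{k+1}=\theta_k-\tfrac1{20}\sin\theta_k\,(3\cos^2\theta_k+\varepsilon).
$$

From $\theta_0=3\pi/4$, the angles decrease to $0$. So $X_k$ converges to the isolated minimizer $X^*=(1,0)^\top$.

The open set $\mathcal U=\{x_1>1/2\}\cup\{-3/4<x_1<-1/2\}$ contains $X^*$ and $X_0$. On this set,

$$
F(x)-F(X^*)\le4(1-x_1),\qquad \|\operatorname{grad}F(x)\|^2=(1-x_1^2)(3x_1^2+\varepsilon)^2\ge\tfrac9{64}(1-x_1).
$$

The PL condition therefore holds with $\mu=1/64$ for every $\varepsilon$. Yet the iterates leave $\mathcal U$, because they cross $[\pi/3,2\pi/3]$ in steps of at most $1/5$.

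The linear rate fails too. With $k_0=0$, it would give $F(X_k)-F(X^*)\le4e^{-k/1280}$ for all $k$ and $\varepsilon$. By continuity, this bound would also hold at $\varepsilon=0$. But for $\varepsilon=0$ each step is at most $\theta_k-\pi/2$. The angles then stay in $[\pi/2,3\pi/4]$, where $F-F(X^*)\ge1$, a contradiction for large $k$.
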